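# Free Energy Computation across Hidden Barriers: Optimal Control of Langevin Dynamics at Low Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the choice of an open-loop protocol can improve a nonequilibrium free energy computation when the reaction coordinate hides an energy barrier. We consider inertial Langevin dynamics in any fixed dimension, with a force that is affine in the controlled coordinate, as the inverse temperature $\beta$ tends to infinity. We assume growth and nondegeneracy conditions, and that a curve of critical points with at least one fold joins the two end states. Then Jarzynski's estimator has exponential cost in $\beta$ for all monotone protocols, and exponential variance for all protocols of subexponential duration. Nevertheless, its least cost over all protocols is $\exp((\mathcal K+o(1))\beta/\ln\beta)$. For subexponential durations, the largest overlap of the forward and backward work distributions is $\exp(-(\mathcal A+o(1))\sqrt\beta)$. Both constants are explicit integrals over the saddle points on the curve. We also find the least mean dissipation and the value of a risk-sensitive control problem to leading order.

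*Keywords:* Jarzynski's identity, Langevin dynamics, Risk-sensitive control, Metastability, Canards

## 1. Introduction

Let $V(q,y)$ be the potential energy of a system with a reaction coordinate $q\in[0,1]$ and further coordinates $y\in\mathbb R^d$. The free energy along $q$ is

$$F(q)=-\beta^{-1}\ln\int \exp(-\beta V(q,y))\,dy .$$

The sampler of Latorre, Hartmann and Schütte [1] prescribes $q=\xi(t)$, lets $y$ follow a Langevin equation and records the work $W$. Jarzynski's equality [2] turns $M$ independent runs into the estimator

$$\Delta F_M=-\beta^{-1}\ln\frac1M\sum_{k=1}^M\exp(-\beta W_k)\tag{1}$$

of $\Delta F=F(1)-F(0)$. The article [1] ends by asking how much a good protocol $\xi$ can achieve, and suggests studying this as a risk-sensitive control problem at low temperature.

The question matters most when the reaction coordinate is poor. Then the well occupied by $y$ disappears as $q$ increases, the system falls into another well, and work of order one is lost. Waiting for a thermal transition takes an Arrhenius time $e^{c\beta}$, and reweighting takes $e^{c\beta}$ runs. We show that the best protocols escape this alternative, and we determine by how much.

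Suppose that the initial and final minima are joined by a curve of critical points of $V(q,\cdot)$. Under our nondegeneracy conditions this is automatic if each end potential has a single critical point, however many wells appear in between. Let $U_1,\dots,U_J$ be the maximal unstable arcs of the curve. Let $\lambda_1$ be the largest, and $\Lambda$ the sum, of the positive growth rates of the linearized dynamics. With $\gamma$ the friction coefficient, set

$$\mathcal A=\sum_{j=1}^J\int_{U_j}\sqrt{\gamma\Lambda}\,|dy|,\qquad \mathcal K=2\sum_{j=1}^J\Big(\int_{U_j}\sqrt{\gamma\lambda_1}\,|dy|\Big)^2 .\tag{2}$$

Assume $J\ge1$ and conditions (A1)–(A4) below, of which the main restriction is that the force is affine in $q$. Among all protocols of duration $e^{o(\beta)}$, with no bound on their speed, we obtain the following.

| Quantity | Optimal behavior |
|---|---|
| Runs needed by (1), monotone protocols | at least $e^{c\beta}$ |
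| Relative variance of $e^{-\beta W}$ | at least $e^{c\beta}$ |
| Runs needed by (1) | $\exp((\mathcal K+o(1))\beta/\ln\beta)$ |
| Mean dissipation $\mathbf E W-\Delta F$ | $(\mathcal K+o(1))/\ln\beta$ |
| Overlap of forward and backward work | $\exp(-(\mathcal A+o(1))\sqrt\beta)$ |
| $\mathbf E\exp(-\theta\beta(W-\Delta F))$, $0<\theta<1$ | $\exp(-(2\sqrt{\theta(1-\theta)}\,\mathcal A+o(1))\sqrt\beta)$ |

If no such curve exists, every protocol has exponential cost.

The optimal protocols reverse direction at each fold and carry the system along the saddle points. Doing so in time $\tau$ dissipates about $\beta/\tau$ in thermal units. A typical path stays on the saddles only for a time of order $\ln\beta$, which gives the scale $\beta/\ln\beta$. Staying longer has probability $e^{-c\tau}$, and balancing $\tau$ against $\beta/\tau$ gives the scale $\sqrt\beta$. Most of our effort goes into proving that no other protocol does better.

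Work-minimizing protocols are known for harmonic traps [3], under full control of the potential [4], and within linear response [5]. Linear response assumes equilibration across the barrier, and so concerns exponentially long protocols. Variance reduction by feedback forces is analyzed in [6], and error-minimizing protocols are computed numerically in [7, 8]. The closest work is by Zhong and DeWeese [9, 10]. They found non-monotone work-minimizing protocols numerically for an overdamped tilted double well, and explained them by optimal transport and counterdiabatic forcing. To our knowledge, neither the two scales nor the constants (2) have been obtained before.

Several ingredients are classical. Solutions that follow an unstable branch are called canards [11], and their logarithmic lifetime under noise is well understood [12, 13]. The existence of the connecting curve is the principle behind homotopy methods [14]. The passage from typical dissipation to sample size follows Chatterjee and Diaconis [15].

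Section 2 proves the lower bounds, constructs the protocols and combines both in Theorems 2.8 and 2.9. An example is worked out in Section 3, and Section 4 discusses the scope of the results.

## 2. Controlled Langevin dynamics at low temperature

A *protocol* is a deterministic Lipschitz function $\xi\colon[0,\tau]\to[0,1]$ with $\xi(0)=0$ and $\xi(\tau)=1$. Writing $\nabla=\nabla_y$ and fixing $\gamma>0$, we consider

$$d\dot Y=-\big(\nabla V(\xi(t),Y)+\gamma\dot Y\big)dt+\sqrt{2\gamma/\beta}\,dB,\qquad W=\int_0^\tau\partial_qV(\xi,Y)\,\dot\xi\,dt.\tag{3}$$

The initial state $(Y_0,\dot Y_0)$ has density proportional to $\exp(-\beta V(0,y)-\beta|p|^2/2)$. This is the sampler of [1] for the reaction coordinate $\phi(q,y)=q$. Waiting at the end does not change $W$, so we may take $\tau$ to be an integer. A family of protocols, indexed by $\beta\to\infty$, is *subexponential* if $\ln\tau=o(\beta)$.

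Let $\mathbf P$ be the law of $Y$, with expectation $\mathbf E$, and put $\Sigma=\beta(W-\Delta F)$. The backward experiment starts in equilibrium at $q=1$ and uses the protocol $\xi(\tau-t)$. Let $\mathbf Q$ be the law of its time-reversed path. Crooks' relation [16], see also [17, Chapter 4], states that

$$d\mathbf Q=e^{-\Sigma}d\mathbf P.\tag{4}$$

The dissipation of the backward experiment is $-\Sigma$ under $\mathbf Q$.

The *overlap* is $\Omega=\mathbf E\min(1,e^{-\Sigma})$. It governs Bennett's estimator [18] of $\beta\Delta F$. With $M$ runs in each direction, that estimator has asymptotic variance $(H^{-1}-2)/M$, where $H=\mathbf E(1+e^\Sigma)^{-1}\in[\Omega/2,\Omega]$.

*The critical curve.* We make the following assumptions.

**(A1)** $V$ is smooth, its derivatives of orders two and three are bounded, and $y\cdot\nabla V\ge c|y|^2-C$ for some $c,C>0$.

**(A2)** $V(0,\cdot)$ and $V(1,\cdot)$ have only nondegenerate critical points, and have unique global minimizers $y^0$ and $y^1$. Zero is a regular value of $(q,y)\mapsto\nabla V$.

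Thus $\Gamma=\{\nabla V=0\}$ is a compact one-dimensional manifold whose boundary consists of its points with $q\in\{0,1\}$. The end states are *linked* if $(0,y^0)$ and $(1,y^1)$ lie in the same component. This holds whenever $\Gamma$ has no other boundary points.

In the linked case, let $(q(s),y(s))$, $0\le s\le1$, be a regular parametrization of that component, starting at $(0,y^0)$. Along it, put $A(s)=\nabla^2V$ and $b(s)=\partial_q\nabla V$. Let $a_1\le\dots\le a_d$ be the eigenvalues of $A$.

**(A3)** In the linked case, $\det A$ has finitely many zeros, $a_1$ changes sign at each of its zeros, and $a_1$ is simple wherever it is negative.

**(A4)** $\nabla V$ is affine in $q$, and $V(0,\cdot)$ and $V(1,\cdot)$ have no common critical point.

Affine forces include the linear interpolation $(1-q)V_0+qV_1$. They also include the pulling potential $V_0(y)+\frac k2(\phi(y)-q)^2$ of [19], where $\phi$ may be nonlinear.

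The linearized dynamics and its growth rates are

$$N(s)=\begin{pmatrix}0&I\\-A(s)&-\gamma I\end{pmatrix},\qquad \lambda_i=\sqrt{\gamma^2/4+\max(-a_i,0)}-\gamma/2,\qquad\Lambda=\sum_i\lambda_i .$$

The $U_j$ in (2) are the components of $U=\{s:a_1(s)<0\}$, and $|dy|=|y'(s)|ds$. The assumptions and both constants are invariant under $q\mapsto1-q$.

The matrix $(b,A)$ has rank $d$ and annihilates $(q',y')$. By Cramer's rule, $q'$ is $\det A$ times a continuous nonvanishing factor. Hence $q$ is constant on no interval, and $q$ fails to be monotone exactly when $U\ne\emptyset$.

Under (A4), $\partial_q\nabla V$ does not vanish on $\Gamma$. Therefore $(q,y)\mapsto y$ embeds $\Gamma$ in $\mathbb R^d$, and

$$\nabla V(\xi,y(s))=(\xi-q(s))\,b(s).\tag{5}$$

### 2.1. Paths of small dissipation

In this subsection we assume (A1)–(A4). Constants $c,C$ do not depend on $\beta$ or on the protocol. Fix $\theta\in(0,1)$ and put

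$$\kappa=\theta(1-\theta),\qquad L=\ln\beta,\qquad dm=e^{-\theta\Sigma}d\mathbf P .$$

For a deterministic step function $v\colon[0,\tau]\to\mathbb R^d$, define

$$S_v=\gamma\int_0^\tau(2v\cdot\dot Y-|v|^2)\,dt .$$

Let $\mathbf P^v$ be the forward law with the additional force $2\theta\gamma v(t)$. Let $\mathbf Q^v$ be defined like $\mathbf Q$, with the additional force $-2(1-\theta)\gamma v(\tau-t)$ in the backward experiment. The first lemma is an exponential form of the entropic bounds on mean currents, cf. [20].

**Lemma 2.1.** *For every event $E$,*

$$\int_Ee^{\kappa\beta S_v}dm\le\mathbf P^v(E)^{1-\theta}\,\mathbf Q^v(E)^\theta .\tag{6}$$

*Proof.* By Girsanov's theorem, an additional force $f$, written in forward time, multiplies $\mathbf P$ (upper sign) or $\mathbf Q$ (lower sign) by

$$\exp\Big(\frac\beta{2\gamma}\int f\cdot\big(d\dot Y+\nabla V\,dt\pm\gamma\dot Y\,dt\big)-\frac\beta{4\gamma}\int|f|^2dt\Big).$$

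In the product $(d\mathbf P^v/d\mathbf P)^{1-\theta}(d\mathbf Q^v/d\mathbf Q)^\theta$ the terms with $d\dot Y+\nabla V dt$ cancel, leaving $e^{\kappa\beta S_v}$. Now use (4) and Hölder's inequality. □

In particular, $m(E)\le\mathbf P(E)^{1-\theta}\mathbf Q(E)^\theta$. Next, let $[t_i,t_i']$ be $n$ non-overlapping intervals of length at most $D$. On each of them take $v$ parallel to a signed coordinate axis, with length $a/(\sqrt d\,(t_i'-t_i))$. Summing (6) over these choices gives

$$m\big(|Y_{t_i'}-Y_{t_i}|\ge a\text{ for all }i\big)\le(2d)^n\exp\Big(-\frac{\kappa\gamma a^2}{d}\,\frac{n\beta}D\Big).\tag{7}$$

In the linked case, we say that a path *$\delta$-follows* a function $\bar s$ on a time interval if

$$|Y_t-y(\bar s_t)|\le\delta,\qquad|\dot Y_t|\le\delta,\qquad\Big|\int_t^{t'}(\xi(u)-q(\bar s_u))\,du\Big|\le\delta$$

for all $t,t'$ in that interval with $|t-t'|\le1$. Only averages of $\xi$ enter, because the protocol may oscillate arbitrarily fast.

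Fix a Lipschitz map $\pi\colon\mathbb R^d\to[0,1]$ with $\pi(y(s))=s$, and write $s_t=\pi(Y_t)$. Let $G_\delta$ be the set of paths that $\delta$-follow $s_t$ on $[0,\tau]$ and have $s_0\le\delta$ and $s_\tau\ge1-\delta$. Any two paths $Y,\tilde Y\in G_\delta$ satisfy

$$|s_t-s_{t'}|\le C\delta|t-t'|,\qquad|q(s_t)-q(\tilde s_t)|\le C\delta .\tag{8}$$

The second bound holds because both values are within $C\delta$ of the mean of $\xi$ over a unit interval containing $t$.

**Lemma 2.2.** *If the end states are linked, then $m(G_\delta^c)\le C_\delta\tau e^{-c_\delta\beta}$ for each $\delta>0$. If they are not linked, the total mass of $m$ is at most $C\tau e^{-c\beta}$.*

*Proof.* Let $1/h$ be a large integer. Discard the paths for which

- $|Y_0-y^0|>h$ or $|Y_\tau-y^1|>h$, or
- $|Y_{(k+1)h}-Y_{kh}|>h^2$ for some integer $k$, or
- $\sqrt{2\gamma/\beta}\,B$ oscillates by more than $h$ on some interval $[j,j+1]$, $j$ an integer.

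By Laplace's method, (7) and Gaussian tail bounds, these paths have $m$-measure at most $C_h\tau e^{-c_h\beta}$.

Consider a remaining path. On each grid interval its mean velocity is at most $h$. By (3), its velocity oscillates there by at most $Ch(1+\sup|Y|+\sup|\dot Y|)$. Hence $|\dot Y|\le Ch(1+|Y_j|)$ on $[j,j+1]$. Let $\bar\xi_j$ be the mean of $\xi$ over this interval. Integrating (3) and using (A4) gives

$$|\nabla V(\bar\xi_j,Y_j)|\le Ch(1+|Y_j|).$$

For small $h$, (A1) now yields $|Y_j|\le C$. Consequently $|\dot Y|\le Ch$, and $|\int_t^{t'}\nabla V(\xi,Y)du|\le Ch$ for $|t-t'|\le1$. Moreover, $Y$ stays in a neighborhood of the projection of $\Gamma$ that shrinks to it as $h\to0$.

The components of $\Gamma$ have disjoint compact projections. So for small $h$ no path remains in the unlinked case. In the linked case, $\sup_t|Y_t-y(s_t)|\to0$ uniformly as $h\to0$. The condition on $\xi$ then follows from (5), since $b(s_t)$ is bounded away from zero and varies by $O(h)$ in unit time. □

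For the rest of this subsection the end states are linked. The next lemma adapts the volume lemma of Bowen and Ruelle [21] to a finite-dimensional component of the noise. We set $a_{d+1}=\infty$.

**Lemma 2.3.** *Let $a_k<\min(0,a_{k+1})$ on a compact set $I\subset[0,1]$, and let $\eta>0$. There are $\rho,C>0$ with the following property. Take integers $t_0<t_1$, a step function $\bar s\colon[t_0,t_1]\to I$, any state at time $t_0$, and any bounded deterministic additional force. Then the probability of $\rho$-following $\bar s$ on $[t_0,t_1]$ is at most*

$$C\beta^{k/2}\exp\Big(-\int_{t_0}^{t_1}(\lambda_1+\dots+\lambda_k-\eta)(\bar s_t)\,dt\Big).\tag{9}$$

*The same holds for the backward experiment.*

*Proof.* We may assume that some path $\rho$-follows $\bar s$, so that $\bar s$ varies by $O(\rho)$ in unit time. Let $\tilde A_t$ be the Hessian along such a path, or its average over the segment between two such paths. Since the Hessian is affine in $q$,

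$$\int_t^{t'}(\tilde A_u-A(\bar s_u))\,du=O(\rho)\qquad\text{for }|t-t'|\le1 .$$

Integration by parts in Duhamel's formula then shows that the transition matrix of $\ddot z+\gamma\dot z+\tilde A_tz=0$ from $t$ to $t+u$ is $e^{uN(\bar s_t)}+O_n(\rho)$ for $0\le u\le n$.

Let $\Pi(s)$ be the spectral projector of $N(s)$ for $\lambda_1,\dots,\lambda_k$. All other eigenvalues have strictly smaller real part, uniformly on $I$. Define the cone $\mathcal C(s)=\{x:|x-\Pi x|\le|\Pi x|\}$. Choose an integer $n$ such that $e^{nN(s)}$ maps $\mathcal C(s)$ into $\{|x-\Pi x|\le|\Pi x|/2\}$ for all $s\in I$.

On a $k$-dimensional subspace contained in the cone, measure volume after projecting by $\Pi$. The map $e^{nN(s)}$ multiplies this volume by exactly $e^{n(\lambda_1+\dots+\lambda_k)}$. For small $\rho$, the true transition matrix over $[t,t+n]$ therefore maps $\mathcal C(\bar s_t)$ into $\mathcal C(\bar s_{t+n})$. It multiplies the volume by at least $\exp\int_t^{t+n}(\lambda_1+\dots+\lambda_k-\eta)(\bar s_u)du$.

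The system $\ddot z+\gamma\dot z+A(\bar s_{t_0})z=h$ is controllable. Consider the controls of minimal $L^2$ norm on $[t_0,t_0+1]$ that steer zero into the range of $\Pi(\bar s_{t_0})$. Let $h_1,\dots,h_k$ be an orthonormal basis of this space, extended by zero. Their responses span that range, with volume bounded below uniformly on $I$. Decompose

$$B=B^\perp+\sum_{i\le k}\zeta_i\int_{t_0}^{\,\cdot}h_i\,du ,$$

where $\zeta$ is standard Gaussian in $\mathbb R^k$ and independent of $B^\perp$.

Fix $B^\perp$, and let $\mathcal Z$ be the set of $\zeta$ for which the solution $\rho$-follows $\bar s$. Let $t_*$ be the last time of the form $t_0+1+jn$ not exceeding $t_1$. Consider the $C^1$ map $\Psi(\zeta)=\Pi(\bar s_{t_*})(Y_{t_*},\dot Y_{t_*})$.

For distinct $\zeta,\zeta'\in\mathcal Z$ and small $\rho$, the difference of the two solutions is a nonzero vector of the cone at time $t_0+1$, and hence at time $t_*$. Thus $\Psi$ is injective on $\mathcal Z$. The same estimates for the variational equation give

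$$|\det D\Psi|\ge c\beta^{-k/2}\exp\int_{t_0}^{t_1}(\lambda_1+\dots+\lambda_k-\eta)(\bar s_t)\,dt\quad\text{on }\mathcal Z.$$

The image $\Psi(\mathcal Z)$ is uniformly bounded. By the area formula, the Lebesgue measure of $\mathcal Z$, and hence its Gaussian measure, is at most (9). The definition of following is invariant under time reversal, which gives the last assertion. □

For $k=1$, the growth estimate applied to the difference of two solutions also gives

$$\operatorname{diam}\mathcal Z\le C\sqrt\beta\,\exp\Big(-\int_{t_0}^{t_1}(\lambda_1-\eta)(\bar s_t)\,dt\Big).\tag{10}$$

A long protocol might offer very many opportunities to cross $U$. We rule this out next: each opportunity forces *every* path of small dissipation to move, and motion is costly.

Fix a subexponential family. By Lemma 2.2, we can let $\delta\to0$ with $\beta$ so slowly that $G=G_\delta$ satisfies $m(G^c)\le\exp(-\beta/\sqrt L)$ for large $\beta$.

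**Lemma 2.4.** *Let $I\subset U$ be compact, let $\mathcal V=\{t\in\mathbb N:s_t\in I\}$, and suppose that*

$$m(G)\ge\exp(-(\mathcal K+1)\beta/L).\tag{11}$$

*Then there are deterministic sets $\mathcal T_1,\mathcal T_2$ of integers, with $|\mathcal T_1|=O(\beta^2)$ and $|\mathcal T_2|=O(L)$, such that for large $\beta$*

$$\mathbf P(G,\ \mathcal V\not\subset\mathcal T_1)\le e^{-c\beta},\qquad\mathbf P(G,\ \mathcal V\not\subset\mathcal T_2)=o(1).$$

*Proof.* Apply Lemma 2.3 with $k=1$ to constants $\bar s$ from a finite net in $I$. We obtain $\rho,c_1>0$ such that, for all integers $t$ and $D\ge1$,

$$\mathbf P\big(G,\ s_t\in I,\ |s_u-s_t|<\rho\text{ on }[t,t+D]\cap[0,\tau]\big)\le C\sqrt\beta\,e^{-c_1D}.\tag{12}$$

If $t+D>\tau$, the event is empty for small $\rho$, because $s_\tau\ge1-\delta$.

Call $t$ *$D$-active* if some path in $G$ has $|s_u-s_t|\ge\rho$ for some $u\in[t,t+D]$. This property is deterministic. Since $q$ is constant on no interval, the first bound in (8) provides integers $i<j$ in $[t,t+D]$ with $|q(s_j)-q(s_i)|\ge c$ for that path. By the second bound, *every* path in $G$ has $|Y_j-Y_i|\ge a$, where $a=a(\rho)>0$.

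Suppose that there are $n$ active times at mutual distances at least $D$. If $D\le c_2\beta$ with $c_2$ small, (7) gives $m(G)\le\exp(-cn\beta/D)$. Then (11) forces $n\le CD/L$. Hence there are at most $CD^2/L$ active times.

Let $\mathcal T_1$ be the set of active times for $D=\lfloor c_2\beta\rfloor$. Summing (12) over the $e^{o(\beta)}$ other times proves the first claim. Let $\mathcal T_2$ be the set of active times for $D=\lceil3L/c_1\rceil$. Summing (12) over $\mathcal T_1\setminus\mathcal T_2$ gives $O(\beta^{-1/2})$, which proves the second. □

**Proposition 2.5.** *Every subexponential family satisfies*

*(a) $\mathbf Ee^{-\theta\Sigma}\le\exp(-(2\sqrt\kappa\,\mathcal A-o(1))\sqrt\beta)$, and*

*(b) $\mathbf P(\Sigma\le K\beta/L)\to0$ whenever $0\le K<\mathcal K$.*

*Proof.* For any event $E$ we have $\mathbf P(E,\ \Sigma\le K\beta/L)\le e^{K\beta/L}m(E)$. Thus $G^c$ is negligible in both claims, and both hold along any subsequence on which (11) fails. We may therefore assume (11).

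Let $I_i=[s_i^-,s_i^+]$ be finitely many disjoint intervals in $U$, and put $\Delta_i=y(s_i^+)-y(s_i^-)$. Every path in $G$ has a *crossing* of $I_i$. By this we mean an interval $[t_i^-,t_i^+]$ with integer endpoints on which $s_t\in I_i$ and $s_{t_i^\pm}=s_i^\pm+O(\delta)$. To find one, take the first visit to $s_i^+$ and the last earlier visit to $s_i^-$, and round inwards.

Crossings of different $I_i$ are disjoint. Put $D_i=t_i^+-t_i^-$, and let $v=\Delta_i/D_i$ on the $i$th crossing and $v=0$ elsewhere. Then, uniformly,

$$S_v=(1+o(1))\,\gamma\sum_i|\Delta_i|^2/D_i .\tag{13}$$

(a) Let $I\subset U\cap\{\det A\ne0\}$ be a finite union of compact intervals, and let $0<\eta<\min_I\Lambda$. On each of these intervals, Lemma 2.3 applies with $k$ equal to the number of negative eigenvalues. Take the $I_i\subset I$ so short that, for large $\beta$, a path in $G$ $\rho$-follows the constant $s_i^-$ during its crossing of $I_i$.

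Let $E$ be the set of paths in $G$ with prescribed crossings, and write $\Lambda_i=\Lambda(s_i^-)-\eta$. By Lemma 2.3 and the Markov property, both $\mathbf P^v(E)$ and $\mathbf Q^v(E)$ are at most $\beta^C\exp(-\sum_i\Lambda_iD_i)$. Now (6) and (13) give

$$\begin{aligned}m(E)&\le\beta^C\exp\Big(-\sum_i\Big[(1-o(1))\frac{\kappa\beta\gamma|\Delta_i|^2}{D_i}+\Lambda_iD_i\Big]\Big)\\&\le\beta^C\exp\Big(-(2-o(1))\sqrt{\kappa\beta}\sum_i\sqrt{\gamma\Lambda_i}\,|\Delta_i|\Big).\end{aligned}$$

By Lemma 2.4, all $t_i^\pm$ lie in $\mathcal T_1$ outside a set of $m$-measure $e^{-c\beta}$. This leaves polynomially many events $E$. Finally, the last sum is arbitrarily close to $\mathcal A$ for suitable $I$, $\eta$ and $I_i$.

(b) Choose compact intervals $I^j\subset U_j$ and $\eta>0$. By Lemma 2.4, we may restrict to paths whose integer visits to $\bigcup_jI^j$ all lie in $\mathcal T_2$. A crossing of $I^j$ then lasts at most $C_0L$, and only $O(L^2)$ time intervals can occur. We claim that, outside an event of probability $o(1)$, each such crossing satisfies

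$$\int\lambda_1(s_t)\,dt\le(\tfrac12+\eta)L .\tag{14}$$

Take $\rho$ from Lemma 2.3 with $k=1$ and tolerance $\eta/(4C_0)$. Approximate $s_t$ by a step function $\bar s$ that has values in a fixed fine net of $I^j$ and is constant on blocks of length $\lfloor\delta^{-1/2}\rfloor$. By (8), for large $\beta$ we can arrange that the path $\rho$-follows $\bar s$ and that $\int|\lambda_1(s_t)-\lambda_1(\bar s_t)|dt\le\eta L/4$.

There are $o(L)$ blocks, and so only $\beta^{o(1)}$ possible functions $\bar s$. If (14) fails, the path follows one for which the bound (9) is at most $C\beta^{-\eta/2}$. A union bound proves the claim.

Now take short disjoint intervals $I_i$ in the interiors of the $I^j$, and choose their crossings within those of the $I^j$. Put $\ell_i=\min_{I_i}\lambda_1$. By (14), $\sum_{I_i\subset I^j}\ell_iD_i\le(\frac12+\eta)L$ for each $j$. The Cauchy–Schwarz inequality and (13) yield

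$$S_v\ge\frac{1-o(1)}{(\frac12+\eta)L}\sum_j\Big(\sum_{I_i\subset I^j}\sqrt{\gamma\ell_i}\,|\Delta_i|\Big)^2 .$$

Only $L^{O(1)}$ functions $v$ can occur. For each of them, (6) and Markov's inequality give

$$\mathbf P\big(\Sigma\le(1-\theta)\beta S_v-\sqrt\beta\big)\le e^{-\theta\sqrt\beta}.$$

Claim (b) does not involve $\theta$. It follows by taking $\theta$ and $\eta$ small and the Riemann sums close to the integrals in (2). □

### 2.2. Protocols that follow the critical curve

Here we assume (A1)–(A3) and linked end states. Assumption (A4) is not needed.

A *schedule* is a smooth nondecreasing map $\sigma\colon[0,T]\to[0,1]$ that equals $0$ near $0$ and $1$ near $T$. Its energy is

$$\mathcal E=\gamma\int_0^T|(y\circ\sigma)'|^2dr .$$

We will specify schedules by a piecewise continuous function $w(s)=dr/ds$, bounded above and away from zero, so that $\mathcal E=\gamma\int_0^1|y'|^2w^{-1}ds$. Extending the resulting Lipschitz map by constants and mollifying changes all integrals below arbitrarily little. Constants may now depend on the schedule.

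Since $(b,A)$ is onto and $A$ is invertible near the ends, there are smooth functions $\tilde q(s),\tilde y(s)$ with $b\tilde q+A\tilde y=-\gamma y'$ and $\tilde q=0$ near $s=0,1$. For $\omega\in\mathbb R$, small $\varepsilon$ and $0\le t\le\tau=T/\varepsilon$, put

$$(\xi,\bar y)(t)=(q,y)(\sigma(\varepsilon t))+\omega\varepsilon\,\sigma'(\varepsilon t)\,(\tilde q,\tilde y)(\sigma(\varepsilon t)).\tag{15}$$

Then $\xi$ is a protocol, $\dot\xi=O(\varepsilon)$, $\ddot{\bar y}=O(\varepsilon^2)$ and $\nabla V(\xi,\bar y)=-\omega\gamma\dot{\bar y}+O(\varepsilon^2)$. By the chain rule and Laplace's method, the work along $\bar y$ is

$$V(1,y^1)-V(0,y^0)-\int_0^\tau\nabla V\cdot\dot{\bar y}\,dt=\Delta F+\omega\varepsilon\mathcal E+O(\varepsilon^2+\beta^{-1}).\tag{16}$$

We also need a standard estimate for slowly varying systems. Let $\hat N(r)$ be continuous on $[0,T]$, and let $\alpha(r)$ be the largest real part of its eigenvalues. For every $\eta>0$ and small $\varepsilon$, the transition matrix of $\dot x=(\hat N(\varepsilon t)+O(\varepsilon))x$ satisfies

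$$\|\Phi(t,t')\|\le C_\eta\exp\int_{t'}^t(\alpha(\varepsilon u)+\eta)\,du,\qquad t'\le t.\tag{17}$$

To see this, choose $n$ with $\|e^{n\hat N(r)}\|\le e^{n(\alpha(r)+\eta/2)}$ for all $r$, and freeze the coefficients on blocks of length $n$.

**Lemma 2.6.** *Take $\varepsilon=\beta^{-1/2}$ and $\omega=1-2\theta$ in (15). Then*

$$-\ln\mathbf Ee^{-\theta\Sigma}\le\Big(\kappa\mathcal E+\int_0^T\Lambda(\sigma(r))\,dr+o(1)\Big)\sqrt\beta .$$

*For $\theta=1/2$, the same bound holds for $-\ln\Omega$.*

*Proof.* We compare $\mathbf P$ with a stabilized process. The feedback is a regularized form of the classical minimum-energy stabilizer [22], and it is used only in the proof. For $\eta>0$, put

$$\hat A=(A^2+\eta^2I)^{1/2},\qquad\hat\gamma=\big(\gamma^2I+2(\hat A-A)\big)^{1/2},$$

with all matrices evaluated at $\sigma(\varepsilon t)$. Let $\mathbf R$ be the law of $\bar y+Z$, where

$$d\dot Z=-(\hat AZ+\hat\gamma\dot Z)dt+\sqrt{2\gamma/\beta}\,dB,\qquad(Z_0,\dot Z_0)\sim\mathcal N(0,\beta^{-1}I).$$

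By (17), $\sqrt\beta(Z,\dot Z)$ is a centered Gaussian process with bounded, exponentially decaying correlations. For $r>0$, its covariance at time $r/\varepsilon$ converges to the frozen stationary covariance $\operatorname{diag}(\gamma(\hat\gamma\hat A)^{-1},\gamma\hat\gamma^{-1})$.

The process $\bar y+Z$ solves (3) with the additional force

$$f=(1-\omega)\gamma\dot{\bar y}-(\hat A-A)Z-(\hat\gamma-\gamma I)\dot Z+O(\varepsilon^2+|Z|^2).$$

The initial laws have bounded relative entropy. Hence Girsanov's theorem gives

$$\operatorname{KL}(\mathbf R|\mathbf P)=O(1)+\frac\beta{4\gamma}\mathbf E_{\mathbf R}\int_0^\tau|f|^2dt=\Big(\frac{(1-\omega)^2}4\mathcal E+\int_0^T\Lambda_\eta\,dr+o(1)\Big)\sqrt\beta ,$$

where, in terms of the eigenvalues of the commuting matrices above,

$$\Lambda_\eta=\sum_i\frac{(\hat\gamma_i-\gamma)^2+(\hat a_i-a_i)^2/\hat a_i}{4\hat\gamma_i}.$$

As $\eta\to0$ we have, uniformly, $\hat\gamma_i\to\gamma+2\lambda_i$ and $(\hat a_i-a_i)^2/\hat a_i\to4\lambda_i(\gamma+\lambda_i)$. Thus $\Lambda_\eta\to\Lambda$.

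Next, expand the work around $\bar y$. The term linear in $Z$ is centered with variance $O(\varepsilon^2\tau/\beta)=O(\varepsilon^3)$. The remainder has mean absolute value $O(1/\beta)$. By (16),

$$\mathbf E_{\mathbf R}\big|\Sigma-\omega\mathcal E\sqrt\beta\big|=O(\beta^{1/4}).$$

Jensen's inequality gives $-\ln\mathbf Ee^{-g}\le\mathbf E_{\mathbf R}g+\operatorname{KL}(\mathbf R|\mathbf P)$. Apply it with $g=\theta\Sigma$, noting that $\theta\omega+(1-\omega)^2/4=\kappa$. For the overlap, apply it with $\omega=0$ and $g=\max(\Sigma,0)$. Finally let $\eta\to0$. □

Let $\alpha(s)$ now denote the largest real part of an eigenvalue of $N(s)$. It equals $\lambda_1$ on $U$ and is negative where $a_1>0$.

**Lemma 2.7.** *Suppose that $\int_r^{r'}\alpha(\sigma(u))du\le\frac12-3\eta$ for some $\eta>0$ and all $r\le r'$. Then there are protocols of duration $T\ln\beta$ for which $(W-\Delta F)\ln\beta\to\mathcal E$ in $L^1(\mathbf P)$.*

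*Proof.* Take $\varepsilon=1/\ln\beta$ and $\omega=1$ in (15). Then $(\xi,\bar y)$ solves the noiseless equation up to $O(\varepsilon^2)$. The instability would amplify this error, so we first remove it exactly.

*Step 1: an exact noiseless solution.* Consider

$$\mathcal L(z,\nu)=\ddot z+\gamma\dot z+Az+b\nu$$

as a map $C^2\times C^1\to C^0$ on $[0,\tau]$, with coefficients evaluated at $\sigma(\varepsilon t)$. We construct a right inverse that is bounded uniformly in $\varepsilon$.

For $r\in[0,T]$, let $A_r,b_r$ be the frozen coefficients. Put $\iota_r=0$ if $A_r$ is invertible and $\iota_r=1$ otherwise. Since $(b_r,A_r)$ has rank $d$, the symmetric matrix $A_r+\iota_rb_rb_r^T$ is invertible. The equation

$$\ddot z+\gamma\dot z+(A_r+\iota_rb_rb_r^T)z=f$$

therefore has no imaginary characteristic roots. After extending $f$ by constants to $\mathbb R$, its bounded solution defines an operator $R_r\colon C^0\to C^2$ with norm bounded independently of $\tau$. For $r=0$ we use instead the solution with zero initial data, which is bounded because $A_0>0$.

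Cover $[0,T]$ by finitely many small neighborhoods of points $r_i$, with a subordinate partition of unity $\chi_i$. We require that only the neighborhood centered at $0$ contains $0$, and that $\sigma$ stays away from $0$ and $1$ on those with $\iota_{r_i}=1$. Define

$$Rf=\sum_i\chi_i(\varepsilon t)\,\big(R_{r_i}f,\ \iota_{r_i}b_{r_i}\cdot R_{r_i}f\big).$$

If each neighborhood is small enough in terms of $\|R_{r_i}\|$, then $\|\mathcal LR-I\|\le\frac14+O(\varepsilon)$. So $R(\mathcal LR)^{-1}$ is the required right inverse. Its values satisfy $z(0)=\dot z(0)=0$, and $\nu=0$ wherever $\sigma$ is near $0$ or $1$.

The noiseless equation for $(\xi+\nu,\bar y+z)$ reads $\mathcal L(z,\nu)=O(\varepsilon^2)+\mathcal F(z,\nu)$. Here $\mathcal F(0)=0$, and $\mathcal F$ has Lipschitz constant $O(\varepsilon)$ on balls of radius $O(\varepsilon^2)$. The contraction principle gives a solution $(z,\nu)=O(\varepsilon^2)$ in $C^2\times C^1$.

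Thus $\xi^*=\xi+\nu$ is a protocol of total variation $O(1)$, and $y^*=\bar y+z$ is an exact noiseless solution starting at rest at $y^0$. The computation (16) shows that its work is $W^*=\Delta F+\varepsilon\mathcal E+O(\varepsilon^2)$.

*Step 2: the effect of noise.* Use the protocol $\xi^*$ and let $X=(Y-y^*,\dot Y-\dot y^*)$. Let $\Phi$ be the transition matrix of the linearization along $y^*$, and set

$$g(t)=\max_{t'\le t}\exp\int_{t'}^t\big(\alpha(\sigma(\varepsilon u))+\eta/T\big)du .$$

Then $1\le g\le\beta^{1/2-2\eta}$, and $\|\Phi(t,t')\|g(t')\le Cg(t)$ by (17).

Let $X^0$ solve the linearized equation with the same initial value and noise. Its stochastic integral has standard deviation at most $Cg(t)\sqrt{\tau/\beta}$, and $\sqrt\beta X_0$ has uniformly Gaussian tails. Tail bounds at integer times, and maximal inequalities between them, show that

$$|X^0_t|\le\beta^{\eta-1/2}g(t)\quad\text{for all }t\le\tau,$$

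except on an event whose probability is smaller than any negative power of $\beta$.

As long as $|X|\le2\beta^{\eta-1/2}g$, Duhamel's formula gives

$$|X_t-X^0_t|\le C\int_0^t\|\Phi(t,u)\|\,|X_u|^2du\le C\tau\beta^{-\eta}\cdot\beta^{\eta-1/2}g(t).$$

Since $\tau\beta^{-\eta}\to0$, the bound on $X$ persists up to time $\tau$ outside the exceptional event. There $\sup|X|\le2\beta^{-\eta}$. Gronwall's inequality gives $\mathbf E\sup|X|^2\le\beta^C$, so the exceptional event is also negligible in the mean. Finally, $|W-W^*|\le C\sup|X|$ by (A1), and hence $\mathbf E|W-W^*|=O(\beta^{-\eta})$. □

### 2.3. The optimal cost

Call the estimator (1), with $M=M(\beta)$, *accurate* if $\beta(\Delta F_M-\Delta F)\to0$ in probability. We can now state the main theorem.

**Theorem 2.8.** *Assume (A1)–(A4) and that the end states are linked.*

*(a) For $0<\theta<1$, every subexponential family of protocols satisfies*

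$$\liminf_{\beta\to\infty}\frac{-\ln\mathbf Ee^{-\theta\Sigma}}{\sqrt\beta}\ge2\sqrt{\theta(1-\theta)}\,\mathcal A,\qquad\liminf_{\beta\to\infty}\frac{-\ln\Omega}{\sqrt\beta}\ge\mathcal A .$$

*Each bound is attained as a limit by a family with $\tau\le\beta^{1/2+o(1)}$.*

*(b) Every subexponential family, and every accurate estimator (1) based on it, satisfy*

$$\liminf_{\beta\to\infty}\,(\mathbf EW-\Delta F)\ln\beta\ge\mathcal K,\qquad\liminf_{\beta\to\infty}\frac{\ln\beta}\beta\ln M\ge\mathcal K .$$

*Each bound is attained as a limit by a family with $\tau\le(\ln\beta)^{1+o(1)}$. Consequently, among protocols of arbitrary duration, the least total simulation time $M\tau$ of an accurate estimator is $\exp((\mathcal K+o(1))\beta/\ln\beta)$.*

*Without (A4), there are still families that do at least as well as these values.*

*Proof.* (a) The bounds follow from Proposition 2.5(a) and $\Omega\le\mathbf Ee^{-\Sigma/2}$. For attainment, apply Lemma 2.6 with

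$$w=\sqrt{\kappa\gamma(|y'|^2+\eta)/(\Lambda+\eta)} .$$

Then

$$\kappa\mathcal E+\int_0^T\Lambda\,dr\le2\int_0^1\sqrt{\kappa\gamma(|y'|^2+\eta)(\Lambda+\eta)}\,ds,$$

which tends to $2\sqrt\kappa\,\mathcal A$ as $\eta\to0$. Let $\eta$ and the mollification error tend to zero sufficiently slowly with $\beta$.

(b) Since $\mathbf Ee^{-\Sigma}=1$, the negative part of $\Sigma$ has mean at most one. The bound on $\mathbf EW$ therefore follows from Proposition 2.5(b).

For attainment, choose $w$ on each $U_j$ proportional to $\sqrt{(|y'|^2+\eta)/(\lambda_1+\eta)}$, normalized by $\int_{U_j}(\lambda_1+\eta)w\,ds=\frac12-4\eta$. Off $U$, take $w$ constant and so large that this part contributes at most $\eta$ to $\mathcal E$, and that $\int\alpha w\,ds\le-1$ over each gap between consecutive $U_j$. These gaps have positive length by (A3). We obtain

$$\mathcal E\le\eta+\frac{\gamma}{\frac12-4\eta}\sum_j\Big(\int_{U_j}\sqrt{(|y'|^2+\eta)(\lambda_1+\eta)}\,ds\Big)^2,$$

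and the right side tends to $\mathcal K$ as $\eta\to0$. After mollification the schedule satisfies the hypothesis of Lemma 2.7. This settles the mean dissipation.

For the sample size we use the truncation argument of [15]. Accuracy means that $\bar Z=M^{-1}\sum_ke^{-\Sigma_k}\to1$ in probability. By (4), the truncated weight $e^{-\Sigma}1_{\{-\Sigma\le l\}}$ has mean $\mathbf Q(-\Sigma\le l)$ and second moment at most $e^l$. The probability that truncation changes any of the $M$ weights is at most $Me^{-l}$.

Suppose that $\ln M\le K'\beta/L$ along a subsequence, with $K'<K<\mathcal K$. Take $l=K\beta/L$. Proposition 2.5(b), applied to the backward experiment, gives $\mathbf Q(-\Sigma\le l)\to0$. Hence $\bar Z\to0$ in probability, and the estimator is not accurate.

Conversely, apply Lemma 2.7 to the backward experiment and reverse the resulting protocol. With $l=(\mathcal E+\eta)\beta/L$ we have $\mathbf Q(-\Sigma>l)\to0$, and

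$$\mathbf E|\bar Z-1|\le\sqrt{e^l/M}+2\,\mathbf Q(-\Sigma>l).$$

So $M=\lceil\exp((\mathcal E+2\eta)\beta/L)\rceil$ gives an accurate estimator. Again let $\eta\to0$ slowly.

Any competing family with $M\tau=e^{O(\beta/L)}$ is subexponential, which proves the statement on total time. None of the constructions used (A4). □

The last result shows that both the connecting curve and the reversals of the protocol are necessary. It also shows that the variance does not detect the improvement.

**Theorem 2.9.** *Assume (A1)–(A4), and consider a subexponential family of protocols. Each of the following holds for some $c>0$ and all large $\beta$.*

*(a) Suppose that the end states are not linked, or that they are linked, $U\ne\emptyset$ and the protocols are monotone. Then $\Omega\le e^{-c\beta}$ and $\mathbf EW-\Delta F\ge c$, and accuracy requires $M\ge e^{c\beta}$.*

*(b) If the end states are linked and $U\neq\emptyset$, then $\operatorname{Var}(e^{-\Sigma})\ge e^{c\beta}$.*

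*Proof.* Take $\theta=1/2$.

(a) In the second case there are $s<s'$ with $q(s)>q(s')$. A path in $G_\delta$ passes $s$ and later $s'$, so for small $\delta$ the unit-time averages of $\xi$ must decrease somewhere. Thus $G_\delta$ is empty for monotone protocols. In both cases Lemma 2.2 gives $\mathbf Ee^{-\Sigma/2}\le e^{-c\beta}$. The claims follow from $\Omega\le\mathbf Ee^{-\Sigma/2}$, Jensen's inequality, and $\mathbf E\bar Z^{1/2}\le M^{1/2}\mathbf Ee^{-\Sigma/2}$.

(b) By (4), $\mathbf Ee^{-2\Sigma}=\mathbf E_{\mathbf Q}e^{-\Sigma}$. After exchanging the two experiments, it suffices to exclude that $\mathbf Ee^\Sigma=e^{o(\beta)}$ along a subsequence. In that case, Hölder's inequality and Lemma 2.2 give, for every fixed $\delta$ and large $\beta$,

$$\mathbf P(G_\delta^c)\le m(G_\delta^c)^{2/3}(\mathbf Ee^\Sigma)^{1/3}\le e^{-c'_\delta\beta}.$$

Fix $s^*\in U$ with $q'(s^*)\ne0$, and write $\lambda=\lambda_1(s^*)$. Take $\rho$, $C$ and $h_1$ from Lemma 2.3 and its proof, with $I=\{s^*\}$, $k=1$ and $\eta=\lambda/2$.

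Since $q$ is injective near $s^*$, continuity and (8) allow us to fix $\delta$ with the following property. Suppose that two paths in $G_\delta$ agree at $t_0$, and that one of them has $|s_t-s^*|\le\delta$ on $[t_0,t_1]$. Then both $\rho$-follow $s^*$ on $[t_0,t_1]$. Choose $a>0$ with $a^2<c_\delta'$, and then an integer $n$ with $Ce^{-n\lambda/2}<a$.

Let $t_0$ be the first integer time with $s_t\ge s^*$. Let $\tilde Y$ be the solution whose noise is shifted by $a\sqrt\beta\int h_1$ after this stopping time. The density of its law with respect to $\mathbf P$ has second moment at most $e^{a^2\beta}$. By the Cauchy–Schwarz inequality, $\tilde Y\in G_\delta$ with probability tending to one.

Also $Y\in G_{\delta'}$ with probability tending to one, for any fixed $\delta'$. If $\delta'$ is small compared with $\delta/n$, then (8) gives $t_0+n\le\tau$ and $|s_t-s^*|\le\delta$ on $[t_0,t_0+n]$. Both paths then $\rho$-follow $s^*$ on this interval. Now (10) gives $a\le Ce^{-n\lambda/2}$, a contradiction. □

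## 3. Illustration

Consider the tilted double well studied in [9],

$$V(q,y)=\tfrac14(y^2-1)^2-(2q-1)y,\qquad y\in\mathbb R .$$

We modify the quartic for $|y|>2$ so that it remains convex there and is eventually quadratic. The critical curve is $2q-1=y^3-y$. Each end potential has one critical point, (A1)–(A4) hold, and the only unstable arc is $|y|<1/\sqrt3$. Hence

$$\mathcal A=\int_{-1/\sqrt3}^{1/\sqrt3}\Big(\gamma\sqrt{\gamma^2/4+1-3y^2}-\gamma^2/2\Big)^{1/2}dy,\qquad\mathcal K=2\mathcal A^2 .$$

Both constants increase with $\gamma$, so inertia helps. As $\gamma\to\infty$, they tend to $\mathcal A=\pi/(2\sqrt3)$ and $\mathcal K=\pi^2/6$.

The protocol that asymptotically maximizes the overlap is a zigzag. It raises the tilt $2q-1$ from $-1$ to $2/(3\sqrt3)$, lowers it to $-2/(3\sqrt3)$, and raises it again to $1$. In the middle stage the saddle point moves with speed approximately $2\sqrt{\lambda_1/(\gamma\beta)}$. By Lemma 2.6, any other fixed schedule on the time scale $\sqrt\beta$ still gives an overlap $\exp(-O(\sqrt\beta))$.

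For comparison, the barrier at $q=1/2$ has height $1/4$. At large friction, the leading exponent $\mathcal A\sqrt\beta$ is below the Arrhenius exponent $\beta/4$ once $\beta>14$. The exponent $\mathcal K\beta/\ln\beta$ falls below it only when $\ln\beta$ exceeds about $6.6$. These figures ignore lower-order terms, but they suggest that the two-sided estimator is where a practical gain should be sought.

## 4. Outlook and conclusions

Under (A1)–(A4), a topological condition decides whether an open-loop protocol can avoid exponential cost at low temperature: the end states must lie on one curve of critical points. When they do, the optimal exponents are determined by the saddles on that curve.

This bears directly on the program of [1]. With equilibrium initial data, the exponential work functional at $\theta=1$ does not depend on the protocol. For $0<\theta<1$, its optimal logarithm, after subtracting the free energy, has no term of order $\beta$. The barrier first appears at order $\sqrt\beta$, which a large-deviation limit alone does not resolve. The variance is also a misleading measure of cost here, since it stays exponential while the required sample size does not.

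The results have limits. Dimension and friction are fixed, the runs are independent and start in equilibrium, and time discretization is ignored. Sharpness is proved only for affine forces; for other forces we have only the constructions. Our protocols use knowledge of the critical curve, and those of Lemma 2.7 are finely tuned. They describe the best that steering can achieve, and do not compete with Laplace's approximation when the minima are already known. It would be useful to know how accurately the turning points of the zigzag must be located, since they are the limits of metastability seen in a hysteresis loop.

## References

[1] J. C. Latorre, C. Hartmann, C. Schütte, Free energy computation by controlled Langevin dynamics, Procedia Comput. Sci. 1 (2010).

[2] C. Jarzynski, Nonequilibrium equality for free energy differences, Phys. Rev. Lett. 78 (1997) 2690–2693.

[3] T. Schmiedl, U. Seifert, Optimal finite-time processes in stochastic thermodynamics, Phys. Rev. Lett. 98 (2007) 108301.

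[4] E. Aurell, C. Mejía-Monasterio, P. Muratore-Ginanneschi, Optimal protocols and optimal transport in stochastic thermodynamics, Phys. Rev. Lett. 106 (2011) 250601.

[5] D. A. Sivak, G. E. Crooks, Thermodynamic geometry of minimum-dissipation driven barrier crossing, Phys. Rev. E 94 (2016) 052106.

[6] C. Hartmann, C. Schütte, W. Zhang, Jarzynski's equality, fluctuation theorems, and variance reduction: Mathematical analysis and numerical algorithms, arXiv:1803.09347.

[7] P. Geiger, C. Dellago, Optimum protocol for fast-switching free-energy calculations, Phys. Rev. E 81 (2010) 021127.

[8] D. Beyer, H. Grubmüller, Optimal intermediate Hamiltonians for non-equilibrium free energy calculations: A numerical study of Markov models, arXiv:2609.10519.

[9] A. Zhong, M. R. DeWeese, Limited-control optimal protocols arbitrarily far from equilibrium, Phys. Rev. E 106 (2022) 044135.

[10] A. Zhong, M. R. DeWeese, Beyond linear response: Equivalence between thermodynamic geometry and optimal transport, arXiv:2404.01286.

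[11] E. Benoît, J.-L. Callot, F. Diener, M. Diener, Chasse au canard, Collect. Math. 32 (1981) 37–119.

[12] Y. Kifer, The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point, Israel J. Math. 40 (1981) 74–96.

[13] N. Berglund, B. Gentz, Noise-Induced Phenomena in Slow-Fast Dynamical Systems, Springer, London, 2006.

[14] S.-N. Chow, J. Mallet-Paret, J. A. Yorke, Finding zeroes of maps: Homotopy methods that are constructive with probability one, Math. Comp. 32 (1978) 887–899.

[15] S. Chatterjee, P. Diaconis, The sample size required in importance sampling, Ann. Appl. Probab. 28 (2018) 1099–1135.

[16] G. E. Crooks, Path-ensemble averages in systems driven far from equilibrium, Phys. Rev. E 61 (2000) 2361–2366.

[17] T. Lelièvre, M. Rousset, G. Stoltz, Free Energy Computations: A Mathematical Perspective, Imperial College Press, London, 2010.

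[18] C. H. Bennett, Efficient estimation of free energy differences from Monte Carlo data, J. Comput. Phys. 22 (1976) 245–268.

[19] G. Hummer, A. Szabo, Free energy reconstruction from nonequilibrium single-molecule pulling experiments, PNAS 98 (2001) 3658–3661.

[20] A. Dechant, S. Sasa, Entropic bounds on currents in Langevin systems, Phys. Rev. E 97 (2018) 062101.

[21] R. Bowen, D. Ruelle, The ergodic theory of Axiom A flows, Invent. Math. 29 (1975) 181–202.

[22] H. Kwakernaak, R. Sivan, Linear Optimal Control Systems, Wiley, New York, 1972.
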